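# Subgradient-related quasisecants of d.c. functions: a nearly tight deterministic lower bound in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f=f_1-f_2$, where $f_1,f_2$ are convex and $K$-Lipschitz on $\mathbb R^n$ and $f(0)-\inf f\le\Delta$. Suppose that an oracle returns the value and one arbitrary subgradient of each component. We prove that every deterministic method needs $\Omega\big(n\Delta K^2/(h\delta^3\log n)\big)$ calls, in the worst case, to find an $(h,\delta)$-stationary point in the sense of Goldstein. The bound holds when $C\le\Delta/(h\delta)\le K^2/\delta^2$ for an absolute constant $C$, and $n\ge K^2/\delta^2+(\Delta/(h\delta))^2\log n$. In this range the secant method of Bagirov and Nazari Ganjehlou, with suitably computed quasisecants, attains the bound up to a factor $O(\log^2 n)$. Thus the cost of making quasisecants approximate subgradients cannot be amortized over the iterations, although randomized methods are known to avoid any dependence on $n$.

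**Keywords:** nonsmooth optimization, d.c. functions, quasisecant, oracle complexity, lower bounds.

**Mathematics Subject Classification:** 65K05, 90C26, 90C60.

## 1 Introduction

This paper concerns the number of evaluations needed to find an approximately stationary point of the problem

$$\text{minimize}\quad f(x)=f_1(x)-f_2(x)\quad\text{subject to}\quad x\in\mathbb R^n, \tag{1}$$

where $f_1,f_2$ are convex and $K$-Lipschitz and $f(0)-\inf f\le\Delta$. As is usual in d.c. programming, one can compute the value and some subgradient of each component.

Bagirov and Nazari Ganjehlou [2] call $v$ a quasisecant at $x$, for a unit direction $g$ and a length $h$, if $f(x+hg)-f(x)\le h\langle v,g\rangle$. Their secant method reaches tolerance $\delta$ with about $\Delta K^2/(h\delta^3)$ quasisecants. For Problem (1), any difference $v^1-v^2$ with $v^1\in\partial f_1(x+hg)$ and $v^2\in\partial f_2(x)$ is a quasisecant. Convergence to Clarke stationary points, however, requires *subgradient-related* quasisecants, which approximate subgradients of $f$ itself. Section 2.4 of [2] proposes to obtain these from the discrete gradient scheme [1] when the subdifferentials of the components are polytopes, and notes the extra expense. The double bundle method [8] addresses the same difficulty.

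We ask how much of this expense can be avoided. A simple example shows that one subgradient of $f$ may cost $n$ evaluations. One could still hope to pay this price rarely, by using cheap quasisecants most of the time and checking only the final point. We show that no deterministic method can do so. Let $\mathcal N$ be the deterministic worst-case number of evaluations needed to find a Goldstein $(h,\delta)$-stationary point. We prove that

$$c\,\frac{n}{\log n}\cdot\frac{\Delta K^2}{h\delta^3}\ \le\ \mathcal N\ \le\ C\,n\log n\cdot\frac{\Delta K^2}{h\delta^3} \tag{2}$$

whenever

$$C\le\frac{\Delta}{h\delta}\le\frac{K^2}{\delta^2},\qquad n\ge\frac{K^2}{\delta^2}+\Big(\frac{\Delta}{h\delta}\Big)^2\log n. \tag{3}$$

Here $c,C>0$ are absolute constants. The lower bound is the main result. It places no restriction on the query points, and it holds for components whose subdifferentials are polytopes. For $\Delta=K=h=1$ and small $\delta$, it applies from dimension of order $\delta^{-2}\log(1/\delta)$ onwards.

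Randomized methods need only $O(\Delta K^2/(h\delta^3))$ evaluations, up to a logarithm independent of $n$ [4, 20]. The method of [4] works with our oracle, because both components are almost surely differentiable at its sample points. Kong and Lewis [11] obtained a deterministic dimension-free bound for d.c. functions, using a stronger oracle that supplies directional subgradients of $f$ itself.

The closest lower bound is Kornowski's $\Omega(\Delta K^2/(h\delta^3))$ for zero-respecting methods on Lipschitz functions [12]. It also requires the first condition in (3), up to constants. For deterministic methods on general Lipschitz functions there are lower bounds linear in $n$ [9, 17] and exponential in $n$ [5, 13]. By (2), the exponential bounds do not extend to our setting. A bound of order $n\Delta K^2/(h\delta^3)$ appears in [19] for a zeroth-order oracle, which returns no subgradients. We know of no earlier lower bound for Problem (1) in which the dimension multiplies the first-order rate.

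Section 2 describes the oracle and proves the upper bound. Section 3 shows how one descent direction can be concealed for about $nK^2/(\delta^2\log n)$ calls. Section 4 joins about $\Delta/(h\delta)$ such constructions, and Section 5 gives conclusions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $\partial f$ is the Clarke subdifferential, co is the convex hull and $t_+=\max\{t,0\}$. Logarithms are to base 2. The volume of a convex set is measured in its affine hull, and $\omega_D$ is the volume of the unit ball of $\mathbb R^D$.

## 2 Quasisecants of d.c. functions

### 2.1 The oracle

The approximate stationarity in [2] depends on the choice of quasisecants. We use Goldstein's version [6], which depends only on $f$.

**Definition 1** *A point $x$ is $(h,\delta)$-stationary if $\operatorname{co}\bigcup_{y\in B(x,h)}\partial f(y)$ contains a vector of norm at most $\delta$.*

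**Definition 2** *An instance consists of functions $f_1,f_2$ as in Problem (1) and selections $v^i(x)\in\partial f_i(x)$. A call at $x$ returns $f_1(x),f_2(x),v^1(x),v^2(x)$. The number $\mathcal N=\mathcal N(n,K,\Delta,h,\delta)$ is the least number of calls with which some deterministic method outputs an $(h,\delta)$-stationary point of every instance.*

Arithmetic is exact, and only calls are counted.

Here is the example mentioned in the introduction, which uses the orthogonality argument of [9, 17]. Answer $n-1$ calls with zeros, and take a unit vector $w$ orthogonal to the query points. The answers agree with $f_1=K\langle w,x\rangle_+$ and $f_2=K\langle -w,x\rangle_+$, and also with the interchanged pair. So the gradient of $f$ may be either $Kw$ or $-Kw$.

### 2.2 Computation of subgradient-related quasisecants

**Definition 3** *A quasisecant $v$ at $x$ with length $h$ is $\eta$-accurate if $\operatorname{dist}(v,\partial f(y))\le\eta$ for some $y\in B(x,h)$.*

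If $\eta\to0$ as $h\to0$, such quasisecants are subgradient-related, by upper semicontinuity of $\partial f$. We compute them by bisection along $g$, as in [4, 11], followed by coordinate moves of decreasing size, as in [1, 15].

Let $0<\eta\le K$, $\varepsilon=\eta/6$ and $s=v^1+v^2$. For $I=[a,b]\subset[0,h]$ put

$$\mu(I)=\frac{f(x+bg)-f(x+ag)}{b-a},\qquad W(I)=\langle s(x+bg)-s(x+ag),g\rangle.$$

**Algorithm 1** An $\eta$-accurate quasisecant.

*Step 1.* Set $I=[0,h]$ and $\mu_0=\mu(I)$. For $j=1,\dots,\lceil\log(4K/\varepsilon)\rceil$, replace $I$ by one of its halves satisfying

$$\mu(I)-\mu_0+\varepsilon\ge 2^j\varepsilon W(I)/(4K). \tag{4}$$

Let $p_0$ be the midpoint and $\ell_0$ the half-length of the segment $x+Ig$. Set $r_0=\varepsilon\ell_0/(4K)$.

*Step 2.* For $i=1,\dots,n$, take the segment with endpoints $p_{i-1}\pm r_{i-1}e_i$, where $e_i$ is the $i$-th coordinate vector. Halve it $\lceil\log(4K\sqrt n/\varepsilon)\rceil$ times, each time keeping a half on which $\langle s,e_i\rangle$ increases least. Let $p_i$ be the final midpoint and $\ell_i$ the final half-length. Set $r_i=\varepsilon\ell_i/(8K\sqrt n)$.

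*Step 3.* Return $v=v^1(p_n)-v^2(p_n)+2\varepsilon g$.

**Proposition 1** *Algorithm 1 returns an $\eta$-accurate quasisecant after $O(n\log(2nK/\eta))$ calls.*

**Proof:** Let $\Phi$ be convex and $L$-Lipschitz, let $\|\nu\|=1$, and let $s_\pm\in\partial\Phi(p\pm\ell\nu)$. Monotonicity of $\partial\Phi$ gives

$$\langle s_-,\nu\rangle-2Lr/\ell\le\langle s',\nu\rangle\le\langle s_+,\nu\rangle+2Lr/\ell \tag{5}$$

for all $y\in B(p,r)$ and $s'\in\partial\Phi(y)$.

Inequality (4) holds for $j=0$, since $W([0,h])\le4K$. On the two halves of $I$, the values of $\mu$ add up to $2\mu(I)$ and those of $W$ add up to $W(I)$. Hence Step 1 is well defined, and it ends with $\mu(I)-W(I)\ge\mu_0-\varepsilon$.

The balls $B(p_i,r_i)$ are nested and lie in $B(x,h)$. Write the final interval of Step 1 as $I=[a,b]$. By (5) and convexity,

$$\begin{aligned}\langle v^1(p_n)-v^2(p_n),g\rangle&\ge\langle v^1(x+ag)-v^2(x+bg),g\rangle-\varepsilon\\&\ge\mu(I)-W(I)-\varepsilon\ \ge\ \mu_0-2\varepsilon.\end{aligned}$$

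Thus $v$ is a quasisecant.

Now apply (5) to $f_1+f_2$ on the segments of Step 2. Each coordinate varies by at most $2\varepsilon/\sqrt n$ over $\partial f_1(p_n)+\partial f_2(p_n)$. Both summands therefore have diameter at most $2\varepsilon$. Since $\partial f(p_n)\subset\partial f_1(p_n)-\partial f_2(p_n)$, we get $\operatorname{dist}(v,\partial f(p_n))\le6\varepsilon$. The number of calls is read off from the algorithm. △

**Theorem 1** *If $0<\delta\le K$, then*

$$\mathcal N=O\Big(\Big(1+\frac{\Delta}{h\delta}\Big)\frac{K^2}{\delta^2}\,n\log\frac{2nK}{\delta}\Big).$$

**Proof:** Start at the origin and use the direction search of [2, Algorithm 1] with $c_1=1/2$, tolerance $\delta/2$ and $(\delta/2)$-accurate quasisecants. These have norm at most $3K$.

Explicitly, let $\bar v$ be the shortest vector in the convex hull of the quasisecants collected at $x$. Stop if $\|\bar v\|\le\delta/2$, and otherwise put $g=-\bar v/\|\bar v\|$. If $f(x+hg)-f(x)\le-h\|\bar v\|/2$, move to $x+hg$ and begin a new collection. If not, add a quasisecant $v$ in the direction $g$.

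In the last case $\langle v,\bar v\rangle<\|\bar v\|^2/2$. Minimizing the norm on the segment $[\bar v,v]$ shows that the next shortest vector satisfies

$$\|\bar v'\|^2\le\|\bar v\|^2-\|\bar v\|^4/(144K^2).$$

So $\|\bar v\|^{-2}$ grows by at least $1/(144K^2)$, and each collection has $O(K^2/\delta^2)$ members. Each move lowers $f$ by at least $h\delta/4$, so there are at most $4\Delta/(h\delta)$ moves. The final point is $(h,\delta)$-stationary by Definition 3. Proposition 1 gives the count. △

**Remark 1** If one component is continuously differentiable, then $v^1(y)-v^2(y)\in\partial f(y)$ everywhere. Step 2 can then be omitted, and the bound becomes independent of $n$.

## 3 Concealment of a descent direction

We construct an oracle whose answers are consistent with $f_1=2f_2\ge0$. After many calls they are also consistent with a function $f_1-f_2$ that decreases at a fixed rate along one direction, everywhere.

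### 3.1 Convex bodies

Besides the Brunn–Minkowski inequality, we use four known facts. In the first three, $C\subset\mathbb R^D$ is a convex body.

- **(F1)** Every closed half-space containing the centroid of $C$ contains at least the fraction $1/e$ of its volume (Grünbaum [7]).
- **(F2)** If the centroid of $C$ is $0$, then $\operatorname{vol}(C\cap-C)\ge2^{-D}\operatorname{vol}C$ (Milman and Pajor [14]).
- **(F3)** The mean of $\max_{b\in C}\langle b,w\rangle$ over unit vectors $w$ is at least $(\operatorname{vol}C/\omega_D)^{1/D}$ (Urysohn; see [16]).
- **(F4)** Let $\sigma_d=C_0\sqrt{(\log d)/d}$, with $C_0$ a suitable absolute constant. A 1-Lipschitz function on the unit sphere of $\mathbb R^d$, $d\ge2$, differs from its mean by more than $\sigma_d$ with probability at most $d^{-5}$ (concentration of measure; see [18, Section 5.1]).

**Lemma 1** *Let $C$ be a compact convex subset of a unit ball, and let $\varphi$ be an affine function that is not constant on $C$. If $C\cap\{\varphi\ge\theta\}$ has the fraction $\alpha\in(0,1/2]$ of the volume of $C$, then*

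$$\operatorname{vol}(C\cap\{\varphi=\theta\})\ge(\alpha/2)\operatorname{vol}C.$$

**Proof:** By the Brunn–Minkowski inequality, the volume of a section is a quasiconcave function of its level. So the section at $\theta$ is at least as large as all sections on one of its two sides. That side has volume at least $\alpha\operatorname{vol}C$ and width at most 2. △

**Lemma 2** *Let $C\subset\mathbb R^D$ be a convex body. Assume that every closed half-space containing $v$ contains at least $1/9$ of the volume of $C$. Then there is a convex body $S=-S$ with $v+S\subset C$ and $\operatorname{vol}S\ge18^{-D}\operatorname{vol}C$.*

**Proof:** Let $\bar c$ be the centroid of $C$ and let $X$ be uniform on $C$. For a nonzero linear function $\varphi$ put $M=\max_C\varphi$ and $y=M-\varphi(v)$. The assumption gives $y>0$.

The function $\psi(t)=\Pr(M-\varphi(X)\ge t)$ is log-concave by the Brunn–Minkowski inequality. Since $\psi(0)=1$ and $\psi(y)\le8/9$, we have $\psi(jy)\le(8/9)^j$ for all integers $j\ge0$. Therefore

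$$M-\varphi(\bar c)=\int_0^\infty\psi(t)\,dt\le9y.$$

This means that $\varphi\le M$ on $v+(C-\bar c)/9$. As $\varphi$ is arbitrary, that set lies in $C$. Take $S=\frac19\big((C-\bar c)\cap(\bar c-C)\big)$ and apply (F2). △

### 3.2 A resisting oracle

Let $E$ be a Euclidean space of dimension $d$. Fix an even integer $m$ with $2\le m\le d$, and an integer $N$ with

$$1\le N\le\frac{md}{32\log d}.$$

Put $\alpha=1/(4N)$. Let $Q=-Q$ be a convex body in the unit ball of $E$ with $\operatorname{vol}Q\ge\omega_d/2$. For $u\in\mathbb R^m$ define

$$a_j(u)=\sqrt m\Big(u_j-\frac1m\sum_{l=1}^mu_l\Big),\qquad a(u)=\max_j a_j(u)\ge0.$$

The oracle keeps a list of *nodes*. A node $q$ has a label $j(q)\in\{1,\dots,m\}$ and a compact convex set $C_q\subset Q$, which shrinks over time. Its *depth* is $d-\dim C_q$. Its *centre* $v_q$ is the centroid of $C_q$ at the moment of creation, and is never changed. We write

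$$T_q(u,z)=a_{j(q)}(u)+\langle v_q,z\rangle.$$

**Algorithm 2** Answers to at most $N$ calls in $\mathbb R^m\times E$.

*Step 1.* Create one node with the set $Q$ for each label.

*Step 2.* Receive a point $(u,z)$. For each node put $\varphi_q(v)=a_{j(q)}(u)+\langle v,z\rangle$. If $\varphi_q$ is constant on $C_q$, let $\theta_q$ be its value. Otherwise choose $\theta_q$ so that $C_q\cap\{\varphi_q\ge\theta_q\}$ has the fraction $\alpha$ of the volume of $C_q$. Let $A=\max_q\theta_q$, attained at the node $p$.

*Step 3.* If $\varphi_p$ is not constant on $C_p$, add a node with the label $j(p)$ and the set $C_p\cap\{\varphi_p=A\}$, and let $p$ now denote this new node.

*Step 4.* Replace every set $C_q$ by $C_q\cap\{\varphi_q\le A\}$. Return the values $2A$ and $A$ and the vectors $2\nabla T_p$ and $\nabla T_p$. Go to Step 2.

The set $C_q$ consists of slopes that are still possible for one linear piece. A call creates at most one set of lower dimension and removes little volume from the others. The idea of cutting at a quantile and passing to a section is recalled from Kerger's lower bound for convex minimization with exact function values [10]. Here subgradients must also be disclosed, and every disclosed linear function must remain a minorant. For this reason we keep the old nodes and their centres.

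Put $\rho_1=2$, $\rho_2=1$ and $\kappa=1/600$.

**Proposition 2** *Let $d$ exceed a suitable absolute constant. Suppose that Algorithm 2 has answered at most $N$ calls. Let $Y\subset E$ be any set of at most $d^4$ vectors, which may depend on the calls. Then there are convex functions $G_1,G_2$, a set $V\subset Q$ with $|V|\le3(m+N)$, a vector $\zeta\in\mathbb R^m$ and a unit vector $w\in E$ such that:*

*(a) $G_i/\rho_i$ is a maximum of functions $a_j(u)+\langle v,z\rangle$ with $v\in V$, among which are $a_1(u),\dots,a_m(u)$;*

*(b) the answers given are values and subgradients of $G_1$ and $G_2$;*

*(c) $\|\zeta\|\le1$, $|a_j(\zeta)|\le1$ for all $j$, and the derivative of $G_1-G_2$ along $(\zeta,w)$ is at most $-\kappa$ almost everywhere;*

*(d) $|\langle w,y\rangle|\le\sigma_d\|y\|$ for all $y\in Y$.*

**Proof:** From now on $C_q$ denotes the final set of the node $q$.

*The centres survive.* A set of dimension zero is never cut. Any other set loses at most the fraction $N\alpha=1/4$ of its initial volume. Since $1/e-1/4>1/9$, (F1) shows that every closed half-space containing $v_q$ contains at least $1/9$ of the volume of $C_q$. In particular $v_q\in C_q$.

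*Shallow nodes have large sets.* Call a label *heavy* if it has a node of depth greater than $J=d/(16\log d)$. More than $J$ nodes were added with each heavy label, so at most $N/J\le m/2$ labels are heavy. Call a node *light* if its label is not heavy.

By Lemma 1, the initial volume of a new node is at least $3\alpha/8$ times the initial volume of the node it was cut from. Also $\omega_l\ge\omega_{l-1}/d$ for $1\le l\le d$, since the ball contains a cone of height 1 over its equatorial section. For a light node of depth $k$ and dimension $D=d-k\ge15d/16$, we obtain

$$\operatorname{vol}C_q\ge\frac38\Big(\frac{3\alpha}{8d}\Big)^k\omega_D\ge\frac38\,d^{-4J}\omega_D=\frac38\,2^{-d/4}\omega_D\ge2^{-D}\omega_D.$$

Here we used $N\le d^2$. By Lemma 2 there is a symmetric convex set $S_q$ of dimension $D$ with $v_q+S_q\subset C_q$ and $\operatorname{vol}S_q\ge36^{-D}\omega_D$. It lies in the unit ball, because $v_q\pm S_q$ does.

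*Choice of $w$.* Let $w$ be uniform on the unit sphere of $E$, and let $\Pi$ be the orthogonal projection onto the span of $S_q$. Since $\mathbb E\|\Pi w\|\ge\mathbb E\|\Pi w\|^2=D/d$, (F3) gives

$$\mathbb E\max_{b\in S_q}\langle b,w\rangle\ge\frac{15}{16}\cdot\frac1{36}>\frac1{40}.$$

Apply (F4) to these support functions, to the functions $\langle v_q,w\rangle$, and to the functions $\langle y,w\rangle/\|y\|$ for nonzero $y\in Y$. There are fewer than $d^5$ functions, and $\sigma_d\le1/600$ for large $d$. Hence some unit vector $w$ satisfies (d), satisfies $|\langle v_q,w\rangle|\le1/600$ for every node, and admits vectors $b_q$ with

$$v_q\pm b_q\in C_q,\qquad\langle b_q,w\rangle\ge1/50\qquad\text{for every light node }q. \tag{6}$$

*The functions.* Put $b_q=0$ for the remaining nodes and define

$$G_1=2\max_q\max\{T_q,\ T_q-\langle b_q,z\rangle\},\qquad G_2=\max_q\max\{T_q,\ T_q+\langle b_q,z\rangle\}.$$

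Let $V$ consist of all $v_q$ and $v_q\pm b_q$. The nodes of Step 1 have centre $0$, so (a) holds.

Consider a call $(u,z)$, answered with the number $A$ and the node $p$. Every node $q$ and every $v\in C_q$ satisfy $a_{j(q)}(u)+\langle v,z\rangle\le A$. For nodes existing at that time this is Step 4, and later nodes inherit it. Moreover $T_p(u,z)=A$. Thus $G_i(u,z)=\rho_iA$, and $\rho_iT_p$ is an active piece of $G_i$. This proves (b).

*The descent direction.* Choose $m/2$ labels that include all heavy ones. Put $\zeta_j=-1/(300\sqrt m)$ for these labels and $\zeta_j=1/(300\sqrt m)$ for the others. Then $\|\zeta\|=|a_j(\zeta)|=1/300$. The derivative of any $T_q$ along $(\zeta,w)$ is at most $1/200$ in absolute value. If the label of $q$ is heavy, this derivative is at most $-1/600$.

Take a point at which distinct linear functions among the $T_q$ and $T_q\pm\langle b_q,z\rangle$ have distinct values. Almost every point has this property. Near it, each $G_i$ coincides with any of its active pieces.

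Suppose that an active piece of $G_1$ or $G_2$ contains the term $\langle b_q,z\rangle$ of a light node. By (6), the derivative of $G_1-G_2$ along $(\zeta,w)$ is then at most $3/200-1/50<-\kappa$.

Otherwise $G_1=2T_p$ and $G_2=T_p$ near the point, where $p$ maximizes $T_q$ at the point. If $p$ were light, one of $T_p\pm\langle b_p,z\rangle$ would exceed $T_p$ there, which is impossible. So $p$ has a heavy label, and the derivative of $G_1-G_2=T_p$ is at most $-\kappa$. This proves (c). △

## 4 A lower bound for deterministic methods

We now join $P\le m$ copies of the construction. Chains of concealed directions are a standard device in lower bounds for stationarity [3, 12]. In our case the copies must share the same variables, since giving each its own block would divide the dimension by $P$.

### 4.1 The objective function

Write $x=(u,z)\in\mathbb R^m\times\mathbb R^{n-m}$. Let $w_1,\dots,w_P\in\mathbb R^{n-m}$ be orthonormal, and let $E_k$ be the orthogonal complement of $w_1,\dots,w_{k-1}$. Put

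$$t_j=\langle w_j,z\rangle,\qquad z^\perp=z-\sum_{j=1}^Pt_jw_j.$$

For each $k\le P$, let $G_1^k,G_2^k,V_k,\zeta_k,w_k$ have properties (a) and (c) of Proposition 2, with $V_k$ in the unit ball of $E_k$. We extend $G_i^k$ to $\mathbb R^n$ by projecting $z$ onto $E_k$. Assume also that

$$|\langle v,w_j\rangle|\le1/P\qquad\text{for }v\in V_k,\ j>k. \tag{7}$$

Put $G_i^{P+1}=\rho_ia(u)$, and fix the constants

$$\lambda=120,\quad\beta_1=5,\quad\beta_2=1,\quad\tau=\kappa/8,\quad R=20000\sqrt P.$$

Define

$$M_i=\max_{1\le k\le P+1}\Big\{G_i^k+\lambda\sum_{j<k}(t_j-\beta_i)\Big\},\qquad i=1,2, \tag{8}$$

$$F_1=M_1+\|z\|^2+\lambda\sum_{j=1}^P(|t_j|-8)_+^2,\qquad F_2=M_2+\sum_{j=1}^P(|t_j|-\tau)_+^2. \tag{9}$$

These functions are convex. We modify them for large $\|z\|$ so that distant calls give no information.

On $\{\|z\|\le4R\}$, each $F_i$ is $2000R$-Lipschitz in $z$, and

$$0\le F_i-\rho_ia(u)\le(2+\lambda\sqrt P)\|z\|+(1+\lambda)\|z\|^2\le2000R^2.$$

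So the function $O_i=\rho_ia(u)+2000R(\|z\|-2R)$ is less than $F_i$ for $\|z\|<2R$, and is at least $F_i$ for $3R\le\|z\|\le4R$. Let $\tilde F_i=\max\{F_i,O_i\}$ for $\|z\|<4R$, and $\tilde F_i=O_i$ for $\|z\|>3R$. The two definitions agree on the overlap. Finally put

$$f_1=\tilde F_1+4001R(\|z\|-2R)_+,\qquad f_2=\tilde F_2. \tag{10}$$

**Proposition 3** *There is an absolute constant $C_1$ for which the following statements hold.*

*(a) The functions $f_1,f_2$ are convex and $C_1\sqrt m$-Lipschitz, and their subdifferentials are polytopes.*

*(b) The function $f=f_1-f_2$ satisfies $f(0)-\inf f\le C_1P$.*

*(c) If $\|z\|>3R$ or $|t_P|\le\tau$, then $x=(u,z)$ is not $(1/2,1/3000)$-stationary.*

**Proof:** (a) Locally, each $f_i$ is a maximum of finitely many continuously differentiable convex functions. Hence it is convex and its subdifferentials are polytopes. It is $2\sqrt m$-Lipschitz in $u$ and $6001R$-Lipschitz in $z$, and $P\le m$.

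(b) For $\|z\|<2R$ we have

$$f=M_1-M_2+\|z^\perp\|^2+\sum_j\chi(t_j),\qquad\chi(t)=t^2-(|t|-\tau)_+^2+\lambda(|t|-8)_+^2\ge0,$$

and

$$\chi'(t)=2\operatorname{sign}(t)\big(\min\{|t|,\tau\}+\lambda(|t|-8)_+\big).$$

Let $k_i$ attain the maximum in $M_i$. Almost everywhere,

$$\nabla(M_1-M_2)=\nabla G_1^{k_1}-\nabla G_2^{k_2}+\lambda\Big(0,\ \sum_{j<k_1}w_j-\sum_{j<k_2}w_j\Big). \tag{11}$$

The $z$-component of $\nabla G_1^{k_1}-\nabla G_2^{k_2}$ has norm at most 3. Since $t\chi'(t)\ge2t^2-16|t|$, it follows that

$$\langle\nabla_zf,z\rangle\ge2\|z\|^2-139\sqrt P\,\|z\|$$

almost everywhere on $\{\|z\|<2R\}$. For $\|z\|>2R$, the slope of the last term of $f_1$ in (10) exceeds the sum of the Lipschitz constants of $\tilde F_1,\tilde F_2$ in $z$ by $R$. Consequently

$$\langle\nabla_zf,z\rangle\ge R\|z\|\qquad\text{almost everywhere on }\{\|z\|>R\}. \tag{12}$$

The infimum of $f$ is therefore its infimum over $\|z\|\le R$. On that set, using the index $k_2$ in both maxima gives

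$$f\ge G_1^{k_2}-G_2^{k_2}-4\lambda P\ge a(u)-R-4\lambda P\ge-R-4\lambda P.$$

Since $f(0)=0$, (b) follows.

(c) Let $U$ be the open unit ball around $x$. We find one unit vector along which the derivative of $f$ is at most $-\kappa/4$ almost everywhere in $U$. The same bound then holds for the Clarke subgradients in $U$ and for their convex combinations. This suffices, since $\kappa/4>1/3000$. Unless stated otherwise, $z$, $z^\perp$ and $t_j$ refer to the point $x$.

*Case 1: $\|z\|\ge R+1$.* The function $f$ is $8001R$-Lipschitz in its second argument. By (12), for almost every $y\in U$,

$$\langle\nabla_zf(y),z\rangle\ge R(\|z\|-1)-8001R\ge R\|z\|/2.$$

Take the direction $(0,-z/\|z\|)$.

In the remaining cases $\|z\|<R+1$. Then (11) applies in $U$, and $|t_P|\le\tau$ by assumption.

*Case 2: $\|z^\perp\|\ge3$.* Along $(0,-z^\perp/\|z^\perp\|)$, the derivative in $U$ is at most $3-4=-1$.

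*Case 3: $|t_j|\ge10$ for some $j$.* Along $(0,-\operatorname{sign}(t_j)w_j)$, the derivative in $U$ is at most $3+\lambda-2\lambda<-1$.

*Case 4: $\|z^\perp\|<3$ and $|t_j|<10$ for all $j$.* For $(u',z')\in U$ and $v\in V_k$, (7) gives $|\langle v,z'\rangle|\le4+11+11=26$. Thus

$$0\le G_i^k-\rho_ia\le52\le\lambda/2\qquad\text{on }U.$$

For $k<l$, let $\bar t(k,l)$ be the average of $t_k,\dots,t_{l-1}$ at $x$. The corresponding average at any point of $U$ differs from it by at most 1. Let $I_i$ be the set of indices that attain the maximum in $M_i$ somewhere in $U$. Comparing an index $k\in I_i$ with another index $l$ in (8), we obtain

$$\bar t(k,l)\le\beta_i+\tfrac32\quad\text{if }l>k,\qquad\bar t(l,k)\ge\beta_i-\tfrac32\quad\text{if }l<k. \tag{13}$$

If $k_1\in I_1$, $k_2\in I_2$ and $k_2<k_1$, then (13) gives $7/2\le\bar t(k_2,k_1)\le5/2$, which is impossible. Hence

$$k^*:=\max I_1\le\min I_2.$$

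Since $t_P<7/2$, (13) also gives $k^*\le P$, and then $t_{k^*}\le13/2$.

If $I_1=\{k^*\}$, put $\xi=(\zeta_{k^*},w_{k^*})$. Otherwise let $k'$ be the second largest element of $I_1$. By (13) there is an index $l$ with $k'\le l<k^*$ and $t_l\le13/2$, and we put $\xi=(\zeta_{k^*},w_{k^*}+w_l)$. In both cases $\|\xi\|\le2$.

The direction $\xi$ leaves $z^\perp$ unchanged and increases at most two of the $t_j$. These stay below 8 in $U$, so the terms $\chi(t_j)$ contribute at most $4\tau=\kappa/2$ to the derivative along $\xi$.

It remains to estimate (11), where $k_1\le k^*\le k_2$. If $k_1=k_2=k^*$, the derivative of $M_1-M_2$ along $\xi$ is at most $-\kappa$. This follows from Proposition 2(c), because $G_i^{k^*}$ is constant along $w_l$ for $l<k^*$.

Otherwise the range $k_1\le j<k_2$ contains $k^*$ (if $k_2>k^*$) or $l$ (if $k_1<k^*$). The last term of (11) then contributes at most $-\lambda$, and the first two contribute at most 9. The derivative of $M_1-M_2$ is again at most $-\kappa$.

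So the derivative of $f$ along $\xi/\|\xi\|$ is at most $-\kappa/4$ almost everywhere in $U$. △

### 4.2 The number of calls

**Theorem 2** *There are absolute constants $c,C>0$ such that, under the conditions (3),*

$$\mathcal N\ge c\,\frac{n\Delta K^2}{h\delta^3\log n}.$$

*This remains true if all subdifferentials of $f_1$ and $f_2$ are required to be polytopes.*

**Proof:** For a small absolute constant $c'>0$ put

$$m=2\Big\lfloor\frac{c'K^2}{\delta^2}\Big\rfloor,\qquad P=\Big\lfloor\frac{c'\Delta}{h\delta}\Big\rfloor,\qquad N=\Big\lfloor\frac{mn}{64\log n}\Big\rfloor.$$

Choose first $c'$ small and then $C$ large. By (3), $n$ is then large, $1\le P\le m\le n/4$, and

$$\sigma_d\le\min\{1/P,\ \tau/(3R)\}\qquad\text{for }n/2\le d\le n. \tag{14}$$

By Proposition 3(a),(b), the functions $6000h\delta\,f_i(x/(2h))$ satisfy the assumptions of Problem (1) when $c'$ is small. This scaling turns $(1/2,1/3000)$-stationarity into $(h,\delta)$-stationarity. The number $PN$ has the order claimed in the theorem. It therefore suffices to show that any deterministic method making at most $PN$ calls fails to find a $(1/2,1/3000)$-stationary point for some instance of the form (10).

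We may assume that the method never repeats a call. Divide the calls into $P$ consecutive phases of $N$ calls each. If the method stops early, the last phases are shorter or empty. Let $Z_k$ be the set of those $z$-components of the calls in phases $1,\dots,k$ that have norm at most $3R$, with $Z_0=\emptyset$.

*Choice of the data.* At the start of phase $k$, the data with indices less than $k$ are fixed. So $E_k$ is known, and its dimension $d$ lies in $[n/2,n]$. Put

$$Q_k=\{v\in E_k:\ \|v\|\le1,\ |\langle v,z\rangle|\le1\ \text{for all }z\in Z_{k-1}\}.$$

By (F4) and (14), each of the at most $d^3$ constraints removes at most the fraction $d^{-5}$ of the unit ball. Hence $\operatorname{vol}Q_k\ge\omega_d/2$.

During phase $k$, run Algorithm 2 with the body $Q_k$ on the projections of the calls onto $\mathbb R^m\times E_k$. At the end of the phase apply Proposition 2. Let $Y$ be the projection onto $E_k$ of $Z_k\cup V_1\cup\dots\cup V_{k-1}$. When $k=P$, include also the projected $z$-component of the method's output, which is then determined. The set $Y$ has at most $d^4$ elements.

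This fixes $G_i^k,V_k,\zeta_k$ and $w_k$. By (14), condition (7) holds. By (14) and the definition of the bodies $Q_j$, every $z\in Z_k$ satisfies

$$|t_j|\le\tau\quad(j\ge k),\qquad|\langle v,z\rangle|\le1\quad(v\in V_j,\ j>k). \tag{15}$$

*The answers.* For $\|z\|>3R$, the functions (10) do not depend on the data, so such calls can be answered at once.

Consider a call $x$ in phase $k$ with $\|z\|\le3R$. Form truncated functions by keeping only the indices $1,\dots,k$ in (8) and only the terms $j<k$ in (9). Then take the maximum with $O_i$ and add the last term of $f_1$, as in (10).

The only part of the truncated functions not yet fixed is $G_i^k$. Algorithm 2 supplies its value and a subgradient at $x$, by Proposition 2(b). We can therefore compute the values of the truncated functions, and a subgradient of each from an active piece. These are the answers we return.

We check that they are correct for the final functions. By (15), the terms omitted from (9) vanish at $x$. Also by (15), for $l>k$ we have

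$$G_i^l(x)\le\rho_ia(u)+2\le G_i^k(x)+2.$$

So at $x$, the $l$-th expression in (8) minus the $k$-th is at most $2+\lambda(l-k)(\tau-1)<0$. Each truncated function thus equals $f_i$ at $x$ and is at most $f_i$ near $x$. Since $f_i$ is convex, the returned vector belongs to $\partial f_i(x)$.

*The output.* Define the selections $v^i$ by these answers at the query points, and arbitrarily elsewhere. On this instance the method makes exactly the calls considered above. By the choice of $w_P$, its output satisfies $\|z\|>3R$ or $|t_P|\le\tau$. By Proposition 3(c), the output is not $(1/2,1/3000)$-stationary. △

Under (3) we have $1\le K/\delta\le\sqrt n$. Theorems 1 and 2 therefore give (2).

## 5 Conclusions

In the range (3), we have determined within a factor $O(\log^2n)$ the deterministic cost of finding a Goldstein stationary point of a d.c. function from values and arbitrary subgradients of its components. Up to logarithms, it is the product of $\Delta/(h\delta)$ descent steps, $K^2/\delta^2$ quasisecants per step and $n$ calls per quasisecant. The secant method with Algorithm 1 is thus nearly optimal among all deterministic methods in this model. Removing the dependence on $n$ requires a change of model, such as randomization, a smooth component or a stronger oracle.

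We have not closed the logarithmic gap, and we have not determined the complexity outside (3). Algorithm 1 uses very small displacements, and we make no claim about its behaviour in finite precision.

## References

[1] A.M. Bagirov, B. Karasözen and M. Sezer, Discrete gradient method: derivative-free method for nonsmooth optimization, Journal of Optimization Theory and Applications, 137 (2008), pp. 317–334.

[2] A.M. Bagirov and A. Nazari Ganjehlou, A quasisecant method for minimizing nonsmooth functions, Optimization Methods and Software, 25 (2010), pp. 3–18.

[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming, 184 (2020), pp. 71–120.

[4] D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, arXiv:2112.06969, 2021.

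[5] Y. Ding and Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082, 2026.

[6] A.A. Goldstein, Optimization of Lipschitz continuous functions, Mathematical Programming, 13 (1977), pp. 14–22.

[7] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific Journal of Mathematics, 10 (1960), pp. 1257–1261.

[8] K. Joki, A.M. Bagirov, N. Karmitsa, M.M. Mäkelä and S. Taheri, Double bundle method for finding Clarke stationary points in nonsmooth DC programming, SIAM Journal on Optimization, 28 (2018), pp. 1892–1919.

[9] M.I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, Deterministic nonsmooth nonconvex optimization, arXiv:2302.08300, 2023.

[10] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, preprint, 2026. (Cited from memory; no result from it is used.)

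[11] S. Kong and A.S. Lewis, The cost of nonconvexity in deterministic nonsmooth optimization, arXiv:2210.00652, 2022.

[12] G. Kornowski, The complexity of finding stationary points in nonsmooth nonconvex optimization, arXiv:2609.17780, 2026.

[13] G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837, 2026.

[14] V.D. Milman and A. Pajor, Entropy and asymptotic geometry of non-symmetric convex bodies, Advances in Mathematics, 152 (2000), pp. 314–335.

[15] Yu. Nesterov, Lexicographic differentiation of nonsmooth functions, Mathematical Programming, 104 (2005), pp. 669–700.

[16] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd edition, Cambridge University Press, 2014.

[17] L. Tian and A.M.-C. So, No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians, Mathematical Programming, 208 (2024), pp. 51–74.

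[18] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[19] Y. Xia and X.-T. Yuan, On global joint lower bounds in zeroth-order nonconvex optimization, arXiv:2610.19652, 2026.

[20] J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie and S. Sra, Complexity of finding stationary points of nonsmooth nonconvex functions, arXiv:2002.04130, 2020.
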